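\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Learning from few examples with optimal feature maps:\\ a spectral criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prototype classifier learns a new class by averaging the feature vectors of a few examples. It is known to work if the feature map gives the data a suitable geometry. We determine when a successful feature map exists and how many examples the best one needs. The answer is an eigenvalue $\lambda$ built from the joint law of three points of one class. As long as the number $k$ of examples is too small to estimate class centres accurately, the error of the best two-sided prototype rule tends to zero, as $k\to\infty$, if and only if $k\lambda\to\infty$. The usual one-sided rule obeys the same lower bound, and above the threshold it learns at least half of the new class. The lower bounds cover all feature maps, with no condition on dimension, moments or margin. Without any restriction on $k$, we show that prototypes can beat chance substantially only if they beat it by an inverse polynomial amount with at most two examples. In particular, there are problems which prototypes solve although two points of a class are almost independent, and problems solvable from three examples on which every feature map needs arbitrarily many.
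\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and the norm of $\Real^n$ or of a separable Hilbert space $\mathbb{H}$;
\item all functions are measurable, $Pf=\int f\,dP$, and $g_{\bfx}=g(\bfx,\cdot)$ for a function $g$ of two arguments;
\item for a law $R$ on $\Real$, $F_R$ is its distribution function and $R^{*k}$ is the law of a sum of $k$ independent draws from $R$;
\item $d(R,Q)=\sup_u|F_R(u)-F_Q(u)|$ is the Kolmogorov distance;
\item $\mathcal{D}_N$ is the finite partition of $\Real^n$ into the dyadic cubes of side $2^{-N}$ in $[-N,N)^n$ and the rest of the space, and $[\bfx]$ is the cell containing $\bfx$;
\item $c$ and $C$ are positive absolute constants whose values may change from line to line.
\end{itemize}

\section{Introduction}

Modern AI systems can often recognise a new class after seeing a handful of its members. The best known schemes of this kind, matching networks \cite{vinyals} and prototypical networks \cite{snell}, are very simple at the learning stage. They compare a query with each example in a feature space, add up the similarities, and apply a threshold. All the sophistication is placed in the feature map, which is chosen before the new class is seen.

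Tyukin, Sutton and Gorban \cite{tsg}, \cite{sgt} made this map the subject of the theory. They showed that a prototype rule succeeds if the transformed data are localised and quasi-orthogonal, and left open the feasibility of such transformations. Other analyses also begin with a given representation and express the error through class centres, variances and dimensions \cite{sorscher}, \cite{galanti}. Representations derived from \emph{pairs} of related points have been studied in contrastive learning \cite{johnson}, \cite{luthra}, and a randomised kernel rule is known to beat chance from one example per class, possibly by very little \cite{bleakley}.

Here we ask the question that lies behind these works. If the feature map may be chosen freely, which few-shot problems become solvable by prototypes, and from how many examples?

One might expect the answer to depend on how far apart a feature map can move the class centres. This is a property of pairs of points, and it turns out to be the wrong one. We show that the answer depends on \emph{triples}. Fix a query, and look at the classes that could have produced it. What matters is whether some function of one example, allowed to depend on the query, has a mean on these classes that differs noticeably from its mean on the old data. The differences may cancel on average over the classes, in which case pairs reveal nothing. Their mean square is an eigenvalue $\lambda$, closely related to the local spectral expansion of a simplicial complex \cite{dinur}, \cite{oppenheim}. Our main result, Theorem \ref{thm:main}, states that in the few-shot regime the best feature map needs of the order of $1/\lambda$ examples. We know of no earlier criterion of this kind that is both necessary and sufficient.

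Several ingredients come from elsewhere. Second-moment lower bounds are classical for statistical queries \cite{blum}, \cite{feldman}, where queries are bounded and answers are perturbed by an adversary. A prototype score may be unbounded and is compared with its threshold exactly, so we need a new stability estimate for sums. We prove it by Lindeberg's replacement method and Esseen's inequality \cite{esseen}. The construction of the feature map uses a minimax argument of the type found in the hard-core lemma \cite{impagliazzo}, together with the duality and Gaussian rounding used in robust mean estimation \cite{cheng}, \cite{depersin}.

Section \ref{sec:prelim} sets out the model and the problem. Section \ref{sec:main} contains the results, their proofs and three examples. Section \ref{sec:conclusion} summarises the work and states what remains open.

\section{Preliminaries and problem formulation}\label{sec:prelim}

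A feature map has to serve many possible new classes. Following \cite{baxter}, we describe them by an \emph{environment}: a measurable family $P_t$ of probability distributions on $\Real^n$, with the index $t$ drawn from a probability measure $\pi$ on a standard Borel space. Classes may overlap.

\begin{assume}\label{assume:env}
The distributions $P_t$ have no atoms, and the old data follow the mixture $P_X=\int P_t\,d\pi(t)$.
\end{assume}

Assumption \ref{assume:env} is in force throughout. A class $t\sim\pi$ is drawn, and the learner receives an i.i.d.\ sample $\mathcal{Z}=(\bfy_1,\dots,\bfy_k)$ from $P_t$. A \emph{new query} $\bfx$ is one more draw from $P_t$. An \emph{old query} is drawn from $P_X$, independently of $t$ and $\mathcal{Z}$. We write $\Prob_+,\E_+$ for probabilities and expectations with a new query, and $\Prob_-,\E_-$ with an old one.

A feature map $\phi:\Real^n\to\mathbb{H}$ with kernel $\kappa(\bfx,\bfy)=(\phi(\bfx),\phi(\bfy))$ defines the prototype and the score
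\[
\bar\phi=\frac1k\sum_{i=1}^k\phi(\bfy_i),\qquad s(\bfx)=(\phi(\bfx),\bar\phi)=\frac1k\sum_{i=1}^k\kappa(\bfx,\bfy_i).
\]
An accepted query receives the new label, and a rejected one is left to the existing classifier. The \emph{one-sided rule} accepts $\bfx$ if
\begin{equation}\label{eq:one}
s(\bfx)\geq\theta(\mathcal{Z}),
\end{equation}
where $\theta$ is any function of the sample. The classifier of \cite{tsg} has this form. The \emph{two-sided rule} accepts $\bfx$ if
\begin{equation}\label{eq:two}
s(\bfx)\leq\theta_-\quad\text{or}\quad s(\bfx)\geq\theta_+,
\end{equation}
where $-\infty\leq\theta_-<\theta_+\leq\infty$ are constants. As in \cite{tsg}, a rule is judged by the probabilities of learning the new class and of retaining old knowledge,
\[
p_n=\Prob_+(\bfx\text{ is accepted}),\qquad p_e=\Prob_-(\bfx\text{ is rejected}).
\]
Its \emph{error} is $(1-p_n)+(1-p_e)$. Blind guessing has error $1$.

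\begin{problem}[Optimal feature maps]\label{prob:main}
Let $e^{(1)}_k$ and $e^{(2)}_k$ be the infima of the errors of (\ref{eq:one}) and (\ref{eq:two}) over all feature maps and thresholds. These may depend on the environment and on $k$, but not on $t$. Determine, from the environment alone, for which $k$ these errors are small.
\end{problem}

In \cite{tsg} the word ``few'' means $k\ll n$. The dimension $n$ loses its meaning when all feature maps are allowed, so we use an invariant substitute. Let
\begin{equation}\label{eq:rho}
\rho=\rho(\pi)=\sup\Big\{\int(P_tf-P_Xf)^2\,d\pi(t)\ :\ P_Xf^2\leq1\Big\}.
\end{equation}
This is the largest fraction of the variance of a scalar feature that is explained by the class. By the \emph{few-shot regime} we mean $k=O(1/\rho)$.

\begin{rem}\label{rem:centres}
Let $\rho<1$, let $\phi$ have a finite second moment, and put $\bfc_t=P_t\phi$, $\bfc_X=P_X\phi$. Applying (\ref{eq:rho}) to the centred coordinates of $\phi$ gives
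\[
\E\|\bfc_t-\bfc_X\|^2\leq\frac{k\rho}{1-\rho}\,\E\|\bar\phi-\bfc_t\|^2 .
\]
Thus for $k\ll1/\rho$, in every feature space, the prototype estimates the centre of the new class less well than the old centre $\bfc_X$ does. Success in this regime cannot be explained by convergence of the empirical mean.
\end{rem}

\section{Main results}\label{sec:main}

We first define the eigenvalue that answers Problem \ref{prob:main}. For a bounded function $g:\Real^n\times\Real^n\to\Real$ put
\[
m_g(t,\bfx)=P_tg_{\bfx}-P_Xg_{\bfx},\qquad v_g(t,\bfx)=P_tg_{\bfx}^2+P_Xg_{\bfx}^2 .
\]
For a probability distribution $W$ of pairs $(t,\bfx)$ let
\begin{equation}\label{eq:Lambda}
\Lambda(W)=\sup_g\frac{\E_W\,m_g^2}{\E_W\,v_g}\in[0,2],
\end{equation}
with $0/0=0$. Regarding $\Prob_+$ as the law of $(t,\bfx)$, define
\begin{equation}\label{eq:lambda}
\lambda(p)=\inf\{\Lambda(W)\ :\ W\leq\Prob_+/p\},\qquad 0<p\leq1 .
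\end{equation}
So $\lambda(1)=\Lambda(\Prob_+)$, and $\lambda(p)\leq\lambda(1)$ is the same quantity for the hardest fraction $p$ of the new queries.

If $\tilde g(\bfx,\bfy)=g(\bfx,\bfy)-P_Xg_{\bfx}$, then the numerator in (\ref{eq:Lambda}) is the expectation of $\tilde g(\bfx,\bfy_1)\tilde g(\bfx,\bfy_2)$. Hence $\Lambda(W)$ is the supremum of a Rayleigh quotient that involves only the joint law of a query and two examples.

\begin{rem}\label{rem:link}
Let $\pi_{\bfx}$ be the law of $t$ given a new query $\bfx$, and let $J_{\bfx}=\int P_t\,d\pi_{\bfx}$. Put
\[
\Delta_{\bfx}=\int\frac{(dJ_{\bfx}-dP_X)^2}{dJ_{\bfx}+dP_X}\leq\int|dJ_{\bfx}-dP_X| .
\]
We have $\int m_g^2\,d\pi_{\bfx}=\Var_{\pi_{\bfx}}(P_tg_{\bfx})+(J_{\bfx}g_{\bfx}-P_Xg_{\bfx})^2$ and $\int v_g\,d\pi_{\bfx}=(J_{\bfx}+P_X)g_{\bfx}^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:link}
\lambda(1)\leq\sup_{\bfx}\big(\rho(\pi_{\bfx})+\Delta_{\bfx}\big).
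\end{equation}
The term $\Delta_{\bfx}$ measures dependence within pairs. The term $\rho(\pi_{\bfx})$ is (\ref{eq:rho}) for the environment $\pi_{\bfx}$, whose mixture is $J_{\bfx}$. It is the second eigenvalue of the walk ``point, class, point'' among the classes through $\bfx$. When the classes are the faces of a complex, its smallness expresses spectral expansion of the link of $\bfx$.
\end{rem}

The main theorem is in Section \ref{sec:few}. It rests on two auxiliary results. Section \ref{sec:real} shows that any symmetric similarity can be imitated by a feature map, and Section \ref{sec:law} shows that no score can tell $P_t$ from $P_X$ when $k\Lambda$ is small. Section \ref{sec:weak} treats arbitrary $k$ and $\rho$, and Section \ref{sec:examples} gives the examples.

\subsection{Quasi-orthogonal realisation of similarities}\label{sec:real}

Positive definiteness of the kernel is no restriction in Problem \ref{prob:main}. The proof uses the familiar diagonal shift (cf.\ \cite{roth}), which produces nearly orthogonal feature vectors.

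\begin{lem}[Realisation]\label{lem:real}
Let a symmetric function $K$ be used in place of $\kappa$ in the rule (\ref{eq:two}), and let $\varepsilon>0$. Then there are a continuous map $\phi$ into the unit sphere of a finite-dimensional space and new thresholds for which $p_n$ and $p_e$ change by at most $\varepsilon$. Infinite thresholds remain infinite.
\end{lem}

{\it Proof of Lemma \ref{lem:real}.}
Let $\nu$ be the average of the laws of $(\bfx,\bfy_1)$ under $\Prob_+$ and $\Prob_-$. It is symmetric, and it gives no mass to the diagonal by Assumption \ref{assume:env}. Therefore
\begin{equation}\label{eq:cells}
\nu\{[\bfx]=[\bfy]\}\to0\quad\text{as }N\to\infty .
\end{equation}
Fix $\eta>0$. Truncate $K$ at a high level and take its conditional expectation under $\nu$ given $\mathcal{D}_N\times\mathcal{D}_N$. By martingale convergence, for large $N$ this gives a symmetric matrix $A$ with $|A_{[\bfx][\bfy]}-K(\bfx,\bfy)|\leq\eta$ outside a set of arbitrarily small $\nu$-measure. By (\ref{eq:cells}) this stays true if all diagonal entries of $A$ are replaced by a number $M$. For large $M$ the new matrix is diagonally dominant, so it is $M$ times the Gram matrix of some unit vectors. Let $\phi_0(\bfx)$ be the vector belonging to $[\bfx]$.

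By the theorems of Lusin and Tietze there is a continuous map $\phi_1$ into the unit ball that equals $\phi_0$ outside a set of arbitrarily small $P_X$-measure. Obtain $\phi$ by appending the coordinate $(1-\|\phi_1\|^2)^{1/2}$. The query and each example have law $P_X$. So, writing $s_K$ for the score of $K$, we can ensure that $|Ms-s_K|\leq\eta$ with probability at least $1-\eta$ under both $\Prob_+$ and $\Prob_-$.

Use the thresholds $(\theta_-+\eta)/M$ and $(\theta_+-\eta)/M$. Outside the exceptional event, the two decisions can differ only if $s_K\in(\theta_-,\theta_-+2\eta]\cup[\theta_+-2\eta,\theta_+)$. The probability of this tends to zero with $\eta$. $\square$

\subsection{The law of indistinguishable scores}\label{sec:law}

The next lemma says that the law of a sum of $k$ terms is controlled by a number of test functions that depends neither on $k$ nor on the law of the terms. We use Esseen's inequality \cite{esseen}: if $U,U'$ are independent with law $Q$, then every interval $I$ of length $T>0$ satisfies
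\begin{equation}\label{eq:esseen}
Q^{*k}(I)\leq C\Big(k\,\E\min\{(U-U')^2/T^2,1\}\Big)^{-1/2}.
\end{equation}

\begin{lem}[Stability of sums]\label{lem:stab}
Let $Q$ be a law on $\Real$ with a positive density, $k\in\Natural$, $\delta\in(0,1)$ and $M=\delta^{-8}$. There are functions $h_1,\dots,h_L$ with
\[
L\leq6\delta^{-9},\qquad|h_l|\leq1,\qquad Qh_l^2\leq M/k,
\]
such that every law $R$ on $\Real$ satisfies
\[
d(R^{*k},Q^{*k})\leq C(\delta+kD),\qquad D=\max_l|Rh_l-Qh_l| .
\]
\end{lem}

{\it Proof of Lemma \ref{lem:stab}.}
Translate both laws so that $Q$ has median $0$. If $k\leq M$, put $T=0$. Otherwise choose $T>0$ such that
\[
Qz^2=M/k,\qquad z(u)=\max\{-1,\min\{1,u/T\}\}.
\]
This is possible because $Qz^2$ decreases continuously from $1$ to $0$ as $T$ grows. In both cases each of the tails $(-\infty,-T]$ and $(T,\infty)$ has $Q$-mass at most $M/k$.

Cut each tail into $\lceil M/\delta\rceil$ intervals of equal $Q$-mass. This mass is at most $\delta/k$. Take as test functions the indicators of the two tails and of the half-lines inside them that end at a cut point. If $T>0$, add $z$ and $z^2$. These functions satisfy the stated bounds. Since distribution functions are monotone,
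\begin{equation}\label{eq:tails}
|F_R(u)-F_Q(u)|\leq D+\delta/k\quad\text{for }|u|\geq T .
\end{equation}
Replacing the summands one at a time gives, for every bounded $\psi$,
\begin{equation}\label{eq:lindeberg}
R^{*k}\psi-Q^{*k}\psi=\sum_{j=1}^k(R\psi_j-Q\psi_j),
\end{equation}
where each $\psi_j$ is an average of translates of $\psi$. In particular,
\begin{equation}\label{eq:hybrid}
d(R^{*k},Q^{*k})\leq k\,d(R,Q),
\end{equation}
and this holds for any two laws. Together with (\ref{eq:tails}) it settles the case $T=0$.

Let $T>0$ and $\ell=T\delta^{-3}$. Let $\psi$ be a smooth nondecreasing function that rises from $0$ to $1$ on an interval of length $\ell$, with $|\psi^{(i)}|\leq C\ell^{-i}$ for $i=1,2,3$. Each $\psi_j$ is then nondecreasing, takes values in $[0,1]$, and obeys the same derivative bounds. Write
\[
\psi_j(u)=\psi_j(Tz(u))+\int_T^\infty\psi_j'(w)\mathbf{1}_{u>w}\,dw-\int_{-\infty}^{-T}\psi_j'(w)\mathbf{1}_{u\leq w}\,dw .
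\]
By (\ref{eq:tails}), the two integrals together contribute at most $D+\delta/k$ to $|R\psi_j-Q\psi_j|$. By Taylor's formula, $\psi_j(Tz)$ differs from $\psi_j(0)+a_1z+a_2z^2$ by at most $C\delta^9z^2$, where $|a_1|,|a_2|\leq C$. Since $Rz^2+Qz^2\leq2M/k+D$, this term contributes at most $C(D+\delta/k)$. So (\ref{eq:lindeberg}) gives
\begin{equation}\label{eq:smooth}
|R^{*k}\psi-Q^{*k}\psi|\leq C(\delta+kD).
\end{equation}

As $0$ is a median, $P(|U-U'|\geq w)\geq\frac12P(|U|\geq w)$ for all $w>0$. The expectation in (\ref{eq:esseen}) is therefore at least $M/(2k)$. It follows that an interval of length $\ell$ has $Q^{*k}$-mass at most $C\delta^{-3}M^{-1/2}=C\delta$. The indicator of $(u,\infty)$ lies between two functions $\psi$ as above, rising on $[u,u+\ell]$ and on $[u-\ell,u]$. Applying (\ref{eq:smooth}) to both completes the proof. $\square$

\begin{thm}[Indistinguishable scores]\label{thm:law}
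Let $g:\Real^n\times\Real^n\to\Real$ be any function, possibly unbounded. Let $d_k(t,\bfx)$ be the Kolmogorov distance between the laws of $\sum_{i=1}^kg(\bfx,\bfy_i)$ for an i.i.d.\ sample from $P_t$ and for an i.i.d.\ sample from $P_X$. There is an absolute constant $C_0$ such that every distribution $W$ of $(t,\bfx)$ satisfies
\[
\E_W\,d_k\leq C_0\,(k\Lambda(W))^{1/19}.
\]
\end{thm}

{\it Proof of Theorem \ref{thm:law}.}
Put $\Lambda=\Lambda(W)$. We may assume $k\Lambda<1$. Fix $\delta\in(0,1)$ and $\varepsilon>0$, and let $\zeta$ be an independent standard normal variable. Let $Q_{\bfx}$ and $R_{t,\bfx}$ be the laws of $g(\bfx,\bfy)+\varepsilon\zeta$ for $\bfy\sim P_X$ and $\bfy\sim P_t$. Apply Lemma \ref{lem:stab} to $Q_{\bfx}$. The resulting functions $h_{l,\bfx}$ are defined through quantiles of $Q_{\bfx}$ and the number $T$, so they depend measurably on $\bfx$. Put
\[
f_l(\bfx,\bfy)=\E_\zeta\,h_{l,\bfx}(g(\bfx,\bfy)+\varepsilon\zeta),\qquad\beta=M/k\geq\Lambda .
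\]
Then $|f_l|\leq1$ and $m_{f_l}=R_{t,\bfx}h_{l,\bfx}-Q_{\bfx}h_{l,\bfx}$. By Jensen's inequality, $P_Xf_l(\bfx,\cdot)^2\leq\beta$.

Fix $l$ and write $f=f_l$, $B=\E_WP_tf_{\bfx}^2$ and $b=\E_WP_Xf_{\bfx}^2\leq\beta$. Apply (\ref{eq:Lambda}) to $f^2$. Since $f^4\leq f^2$,
\[
(B-b)^2\leq\E_W\,m_{f^2}^2\leq\Lambda(B+b)\leq\beta(B+\beta).
\]
This forces $B\leq3\beta$. Now apply (\ref{eq:Lambda}) to $f$ itself to get $\E_W\,m_f^2\leq4\Lambda\beta$. Consequently
\[
k\,\E_W\max_l|m_{f_l}|\leq k(4L\Lambda\beta)^{1/2}\leq C(k\Lambda\delta^{-17})^{1/2},
\]
and Lemma \ref{lem:stab} yields
\[
\E_W\,d(R_{t,\bfx}^{*k},Q_{\bfx}^{*k})\leq C\delta+C(k\Lambda\delta^{-17})^{1/2}.
\]
The Kolmogorov distance is lower semicontinuous under weak convergence. Letting $\varepsilon\to0$, Fatou's lemma gives the same bound for $\E_Wd_k$. Take $\delta=(k\Lambda)^{1/19}$, or let $\delta\to0$ if $\Lambda=0$. $\square$

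\subsection{Few-shot learning with optimal feature maps}\label{sec:few}

\begin{thm}[The spectral law of few-shot learning]\label{thm:main}
Consider any environment satisfying Assumption \ref{assume:env}. Let $k\in\Natural$, $p\in(0,1]$ and $\lambda=\lambda(p)$.

\emph{(i)} Suppose $\lambda>0$, and put
\[
\eta=C\Big(\frac{1+k\rho}{k\lambda}\Big)^{1/3}.
\]
There is a continuous feature map into a finite-dimensional unit sphere for which the two-sided rule has
\[
p_n\geq1-p-\eta,\qquad p_e\geq1-\eta .
\]
There is also such a map for which the one-sided rule with a constant threshold has $p_n\geq(1-p)/2-\eta$ and $p_e\geq1-\eta$.

\emph{(ii)} Let $\Psi(u)=\max\{1-Cu^{1/19},\,e^{-C(1+u)}\}$. Then
\begin{align}
e_k^{(2)}&\geq p\,\Psi\big(k(\lambda+\rho)\big)&&\text{if }\lambda+\rho\leq c,\label{eq:low2}\\
e_k^{(1)}&\geq\tfrac12p^2\,\Psi(k\lambda)&&\text{if }\lambda\leq c.\label{eq:low1}
\end{align}
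Both bounds remain true if $\kappa$ is replaced by an arbitrary function $g(\bfx,\bfy)$.
\end{thm}

{\it Proof of Theorem \ref{thm:main}, part (i).}
Put $u=(1+k\rho)/(k\lambda)$ and $\lambda'=\lambda/2$. We may assume $u\leq1$.

\emph{Step 1: one family of functions serves most queries.} The set
\[
\mathcal{W}=\{w\in L^2(\Prob_+)\ :\ 0\leq w(t,\bfx)\leq1/p,\ \E_+w=1\}
\]
is convex and weakly compact. For bounded $g$ let $q_g=m_g^2-\lambda'v_g$. By (\ref{eq:lambda}), the weakly open sets $\{w:\E_+[wq_g]>0\}$ cover $\mathcal{W}$. Choose a finite subcover, given by $g_1,\dots,g_r$. Then $\min_w\max_j\E_+[wq_{g_j}]>0$. By the minimax theorem for a continuous bilinear form on two compact convex sets, some convex combination $q=\sum_j\alpha_jq_{g_j}$ has $\E_+[wq]>0$ for all $w\in\mathcal{W}$.

It follows that $\Prob_+(q\leq0)<p$, since otherwise the normalised indicator of this event would belong to $\mathcal{W}$. Choose $a>0$ such that the set $\mathcal{G}=\{q>\lambda'a\}$ has $\Prob_+(\mathcal{G})>1-p$. Define $\Real^r$-valued functions
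\[
G=(\sqrt{\alpha_j}\,g_j)_{j=1}^r,\qquad H(\bfx,\bfy)=\frac{G(\bfx,\bfy)-P_XG_{\bfx}}{(a+P_X\|G_{\bfx}\|^2)^{1/2}} .
\]
Then $P_XH_{\bfx}=0$ and $P_X\|H_{\bfx}\|^2\leq1$ for all $\bfx$. On $\mathcal{G}$ we have
\begin{equation}\label{eq:good}
\|P_tH_{\bfx}\|^2\geq\lambda'\big(1+P_t\|H_{\bfx}-P_tH_{\bfx}\|^2\big).
\end{equation}

\emph{Step 2: the empirical mean of $H$.} Let $\bar H=k^{-1}\sum_iH(\bfx,\bfy_i)$. For $(t,\bfx)\in\mathcal{G}$, inequality (\ref{eq:good}) and Chebyshev's inequality give
\begin{equation}\label{eq:newH}
P\big(\|\bar H\|<\sqrt{\lambda'}/2\ \big|\ t,\bfx\big)\leq\frac4{k\lambda'}\leq8u .
\end{equation}
For an old query, apply (\ref{eq:rho}) to each coordinate of $H_{\bfx}$ to obtain
\begin{equation}\label{eq:oldH}
\E_-\|\bar H\|^2\leq\E_-\|P_tH_{\bfx}\|^2+\frac1k\leq\rho+\frac1k .
\end{equation}

\emph{Step 3: a symmetric scalar similarity.} Attach independent standard Gaussian vectors $\xi_{[\bfx]}\in\Real^r$ to the cells of $\mathcal{D}_N$, and set
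\begin{equation}\label{eq:K}
K(\bfx,\bfy)=(\xi_{[\bfx]},H(\bfx,\bfy))+(\xi_{[\bfy]},H(\bfy,\bfx)).
\end{equation}
By (\ref{eq:cells}), for large $N$ the points $\bfx,\bfy_1,\dots,\bfy_k$ lie in distinct cells except with probability at most $u^{1/3}/2$, under either of $\Prob_\pm$. Given such points, the score $s_K$ is a centred normal variable with variance
\[
V=\|\bar H\|^2+\frac1{k^2}\sum_{i=1}^k\|H(\bfy_i,\bfx)\|^2 .
\]
Accept $\bfx$ if $|s_K|\geq\theta$, where $\theta=u^{1/3}\sqrt\lambda$.

An old query has law $P_X$ and is independent of $\bfy_i$, so (\ref{eq:oldH}) gives $\E_-V\leq\rho+2/k$. Apart from coinciding cells, it is thus accepted with probability at most $(\rho+2/k)/\theta^2\leq2u^{1/3}$. If $\|\bar H\|\geq\sqrt{\lambda'}/2$, the bound on the normal density shows that the query is rejected with probability at most $2\theta/\sqrt{\lambda'}\leq3u^{1/3}$. Together with (\ref{eq:newH}), this shows that
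\[
\Prob_+(\mathcal{G}\text{ and }\bfx\text{ is rejected})+\Prob_-(\bfx\text{ is accepted})\leq14u^{1/3}
\]
on average over $\xi$, and hence for some fixed $\xi$. Lemma \ref{lem:real} now gives the first claim.

One of the events $\{s_K\geq\theta\}$ and $\{-s_K\geq\theta\}$ carries at least half of the $\Prob_+$-probability of acceptance. Applying Lemma \ref{lem:real} to $K$ or to $-K$, with $\theta_-=-\infty$, gives the second claim. $\square$

{\it Proof of Theorem \ref{thm:main}, part (ii).}
Let $s(\bfx)=k^{-1}\sum_ig(\bfx,\bfy_i)$. Fix $W\leq\Prob_+/p$, and let $\mu\leq P_X/p$ be its $\bfx$-marginal. Fix $c_1>0$ with $C_0c_1^{1/19}\leq1/64$, and take $c=c_1/2$. By continuity of $\Psi$, it is enough to prove the bounds with $\Lambda(W)$ in place of $\lambda$ and $c_1$ in place of $c$.

\emph{The two-sided rule.} Let $W'=\pi\otimes\mu$. Then $W'\leq\Prob_-/p$, and $\Lambda(W')\leq\rho$ by (\ref{eq:rho}). Put $\gamma=\Lambda(W)+\rho\leq c_1$. If $A(t,\bfx)$ is the conditional probability of acceptance, then the error is at least
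\begin{equation}\label{eq:errW}
p\,\big(\E_W[1-A]+\E_{W'}A\big).
\end{equation}
Let $A_0(\bfx)$ be the probability of acceptance when the sample is drawn from $P_X$. Then $|A-A_0|\leq2d_k$. The distributions $W$ and $W'$ have the same $\bfx$-marginal, so Theorem \ref{thm:law} bounds (\ref{eq:errW}) from below by $p(1-4C_0(k\gamma)^{1/19})$.

For the exponential bound we may assume $\gamma>0$. Put $j=\lfloor c_1/\gamma\rfloor\geq1$. Split the sample into $b\leq1+2k\gamma/c_1$ blocks of size $j$, the last of which may be shorter. Call $(t,\bfx)$ \emph{typical} if the distance in Theorem \ref{thm:law} is at most $1/8$ for both block sizes. By Markov's inequality, typical pairs have probability at least $3/4$ under each of $W$ and $W'$.

Let $a_i^-(\bfx)\leq a_i^+(\bfx)$ be the lower and upper quartiles of the sum of $g_{\bfx}$ over block $i$, for a sample from $P_X$. For a typical pair and a sample from $P_t$, this sum falls into each of the sets
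\[
(-\infty,a_i^-],\qquad[a_i^-,a_i^+],\qquad[a_i^+,\infty)
\]
with probability at least $1/8$. The blocks are independent given $(t,\bfx)$. Let
\[
\mathcal{S}=\Big\{\bfx\ :\ k\theta_-<\sum_ia_i^-(\bfx),\ \ \sum_ia_i^+(\bfx)<k\theta_+\Big\}.
\]
A typical pair has $1-A\geq8^{-b}$ if $\bfx\in\mathcal{S}$, and $A\geq8^{-b}$ otherwise. So (\ref{eq:errW}) is at least
\[
p\,8^{-b}\big(\mu(\mathcal{S})-\tfrac14+1-\mu(\mathcal{S})-\tfrac14\big)=\tfrac12p\,8^{-b}.
\]
This proves (\ref{eq:low2}).

\emph{The one-sided rule.} Now put $\gamma=\Lambda(W)\leq c_1$. Draw $(t,\bfx)\sim W$, a sample from $P_t$, and an independent point $\bfx'\sim\mu$. The law of $(t,\bfx')$ is at most $\Prob_-/p^2$. If $s(\bfx)\leq s(\bfx')$, then $\bfx$ is rejected or $\bfx'$ is accepted, whatever the value of $\theta(\mathcal{Z})$. The error is therefore at least
\[
p^2\,P\big(s(\bfx)\leq s(\bfx')\big).
\]
For each fixed $\bfx'$, apply Theorem \ref{thm:law} to the function $g(\bfx,\bfy)-g(\bfx',\bfy)$. If the sample came from $P_X$, the last probability would be at least $1/2$, because $\bfx$ and $\bfx'$ are i.i.d. So it is at least $1/2-C_0(k\gamma)^{1/19}$.

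Finally, form blocks and typical pairs as before, for this difference of functions. Let $a_i(\bfx,\bfx')$ be the midpoint of the interval of medians of the $i$th block sum under $P_X$. It changes sign when $\bfx$ and $\bfx'$ are exchanged, so $\sum_ia_i\leq0$ with probability at least $1/2$. With probability at least $1/4$ the pair is also typical. In that case each block sum is at most $a_i$ with conditional probability at least $3/8$. Hence $P(s(\bfx)\leq s(\bfx'))\geq\frac14(3/8)^b$, which proves (\ref{eq:low1}). $\square$

\begin{cor}[Criterion for few-shot learning]\label{cor:iff}
Consider a sequence of environments and sample sizes with $k\to\infty$ and $k\rho=O(1)$. Then
\[
e_k^{(2)}\to0\quad\Longleftrightarrow\quad k\lambda(p)\to\infty\ \text{ for every }p\in(0,1].
\]
The condition on the right is also necessary for $e_k^{(1)}\to0$, with no assumption on $\rho$.
\end{cor}

{\it Proof of Corollary \ref{cor:iff}.}
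If the condition holds, part (i) gives $\limsup e_k^{(2)}\leq p$ for every $p$. If $k\lambda(p)$ is bounded along a subsequence, then $\lambda(p)\to0$ along it, and part (ii) keeps the errors away from zero. $\square$

\begin{rem}\label{rem:networks}
A term that depends only on the query can be absorbed into $g$. So (\ref{eq:low1}) also covers the rule of \cite{sgt}, and every rule that accepts a ball around $\bar\phi$.

The argument extends to matching networks with a fixed embedding and to Euclidean prototypical networks. For two independent classes with samples $\mathcal{Z},\mathcal{Z}'$ and scores $s,s'$, they compare $s(\bfx)-s'(\bfx)$ with a function of $(\mathcal{Z},\mathcal{Z}')$. Draw $(t,\bfx)$ and $(t',\bfx')$ independently from $W$. Both queries can be classified correctly only if $g_{\bfx}-g_{\bfx'}$ has a larger sum over $\mathcal{Z}$ than over $\mathcal{Z}'$. These two sums are conditionally independent, and by Theorem \ref{thm:law} their laws are close to the same law. Hence the two error probabilities add up to at least $p^2\big(1/2-2C_0(k\lambda(p))^{1/19}\big)$.
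\end{rem}

\subsection{Beating chance in an arbitrary environment}\label{sec:weak}

Outside the few-shot regime, triples still decide, up to polynomial factors, whether prototypes can learn anything at all. Let $a_k=1-e_k^{(2)}$ be the best advantage over guessing, and let
\[
\tau=\sup_{|g|\leq1}\E_+m_g^2 .
\]
This number depends only on the joint law of three points of one class.

\begin{thm}[Reduction to two examples]\label{thm:weak}
In every environment and for every $k$,
\[
\tau\leq10a_1+32a_2,\qquad a_k\leq Ck\,\tau^{1/3}.
\]
In particular, $\max\{a_1,a_2\}\geq c\,(a_k/k)^3$.
\end{thm}

{\it Proof of Theorem \ref{thm:weak}.}
Let $R,Q$ be the laws of $\kappa(\bfx,\bfy)$ for $\bfy\sim P_t$ and $\bfy\sim P_X$. For $r\in\Natural$, the distance $d(R,Q)$ is at most $1/r$ plus the largest discrepancy on the open and closed half-lines ending at the $(i/r)$-quantiles of $Q$, $0<i<r$. Each discrepancy has mean square at most $\tau$ under $\Prob_+$. The same holds under $\Prob_-$, because the definition of $\tau$ allows functions $g$ that ignore their first argument. So (\ref{eq:hybrid}) gives
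\begin{equation}\label{eq:quantile}
\E_\pm\,d(R^{*k},Q^{*k})\leq k\inf_r\big(1/r+\sqrt{2r\tau}\big)\leq Ck\tau^{1/3}.
\end{equation}
The query has the same law under $\Prob_+$ and $\Prob_-$, so the bound on $a_k$ follows.

For the other bound, let $J$ be the law of $(\bfx,\bfy_1)$ under $\Prob_+$. The signed measure $J-P_X\otimes P_X$ is symmetric, so it has a symmetric Hahn decomposition. Applying Lemma \ref{lem:real} to the indicator of its positive set gives
\begin{equation}\label{eq:tv}
|Jf-(P_X\otimes P_X)f|\leq a_1(\sup f-\inf f)
\end{equation}
for all bounded $f$. Let $|g|\leq1$. For fixed $\bfx$, the choice $f(\bfy,\bfy')=g(\bfx,\bfy)g(\bfx,\bfy')$ turns the left-hand side into $\int m_g^2\,d\pi$. Hence $\E_-m_g^2\leq2a_1$.

Define $K$ by (\ref{eq:K}), with $\tilde g=g-P_Xg_{\bfx}$ in place of $H$ and with independent random signs $\xi$. The sum $S=K(\bfx,\bfy_1)+K(\bfx,\bfy_2)$ satisfies $|S|\leq8$. For $u>0$ the event $\{S^2\geq u\}$ is a two-sided rule, so Lemma \ref{lem:real} and integration over $u$ give
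\[
\E_+S^2-\E_-S^2\leq64a_2 .
\]
When the three points lie in distinct cells, the average of $S^2$ over the signs is
\[
2\tilde g(\bfx,\bfy_1)\tilde g(\bfx,\bfy_2)+\sum_{i=1}^2\big(\tilde g(\bfx,\bfy_i)^2+\tilde g(\bfy_i,\bfx)^2\big).
\]
The first term has expectation $2\E_\pm m_g^2$. By (\ref{eq:tv}), the two expectations of the remaining sum differ by at most $16a_1$. Letting $N\to\infty$, we obtain $2\E_+m_g^2\leq64a_2+16a_1+4a_1$. $\square$

\subsection{Examples}\label{sec:examples}

In the first and third examples the data form a finite set. To meet Assumption \ref{assume:env}, we replace its elements by disjoint cubes in $\Real^n$ carrying uniform distributions. By Jensen's inequality this does not affect the variance bounds below.

\subsubsection{Lines and parabolas}
Let $q\geq3$ be prime and $1\leq r<q$. A class is the uniform distribution on the graph in $\mathbb{F}_q^2$ of a uniformly random polynomial $t$ of degree at most $r$. (Lines over $\mathbb{F}_q$ appear as a hard case for statistical queries in \cite{feldman}.) For fixed $r$, interpolation learns the class from $r+1$ examples with error $O(1/q)$.

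The values $t(u)$ are uniform and pairwise independent, and $P_tf=q^{-1}\sum_uf(u,t(u))$. Hence $\rho\leq1/q$. The measures $J_{\bfx}$ and $P_X$ agree outside the vertical line through $\bfx$, so $\Delta_{\bfx}\leq2/q$ and $a_1\leq1/q$. The law of a pair of points of one class is the same for all $r\geq1$.

Let $r\geq2$. Given $\bfx$, the other $q-1$ values of $t$ are still pairwise independent, so $\rho(\pi_{\bfx})\leq1/q$. By (\ref{eq:link}), $\lambda(1)\leq3/q$. Theorem \ref{thm:main} shows that for $k=o(q)$
\[
e_k^{(2)}\to1,\qquad e_k^{(1)}\geq\tfrac12-o(1).
\]
Three examples determine a parabola, yet every feature map needs a number of examples proportional to the size of the class.

For $r=1$ the outcome is the opposite. Choose $B\subseteq\mathbb{F}_q$ with $|B|=\lceil q\ln k/k\rceil+1$. Let $K(\bfx,\bfy)=-1$ if the two points have different abscissae and the slope between them lies in $B$, and let $K=0$ otherwise. Accept if $s_K\geq0$. A new query can be rejected only if the slope of $t$ lies in $B$, which has probability $|B|/q$. An old query lies on the line with probability $1/q$. Otherwise its slopes to the points of the line take every value except the slope of $t$, once each. Each example then gives $K=-1$ with probability at least $\ln k/k$. By Lemma \ref{lem:real},
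\[
e_k^{(1)}\leq\frac{1+\ln k}{k}+\frac3q .
\]
Lines and parabolas have identical pair statistics. So no criterion based on pairs can answer Problem \ref{prob:main}.

\subsubsection{Linear subspaces}
Let $n\geq6$ and $1\leq r\leq n/2$. A class is the uniform distribution on the unit sphere of a uniformly random subspace of codimension $r$ in $\Real^n$. We claim that
\begin{equation}\label{eq:subspace}
\rho=\frac{r}{(n-1)(n-r)},\qquad\frac{r^2}{15n^2}\leq\lambda(p)\leq\frac{Cr^2}{n^2}\quad\text{for all }p .
\end{equation}
The quadratic form in (\ref{eq:rho}) is diagonal in spherical harmonics and vanishes on odd ones. By the Funk--Hecke formula \cite{aar}, its eigenvalue in degree $2j\geq2$ is the mean of the normalised Gegenbauer polynomial
\[
{}_2F_1\big(-j,\ j+\tfrac n2-1;\ \tfrac{n-1}2;\ 1-(\bfy_1,\bfy_2)^2\big).
\]
The argument has the law $\mathrm{Beta}(\frac{n-r-1}2,\frac12)$. Termwise integration and the Pfaff--Saalsch\"utz sum \cite{aar} give
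\[
\prod_{i=0}^{j-1}\frac{(1+2i)(r+2i)}{(n-r+2i)(n-1+2i)} .
\]
This is largest at $j=1$, which proves the formula for $\rho$.

Given a new query $\bfx$, the component of an example along $\bfx$ is independent of the class and of the direction of the orthogonal component. That direction follows the same model in dimension $n-1$. Hence $\rho(\pi_{\bfx})\leq Cr/n^2$. By symmetry, $\Delta_{\bfx}$ can be computed from the laws of $(\bfx,\bfy)^2$. These are $\mathrm{Beta}(\frac12,b)$ with $b=\frac{n-r-1}2$ and $b=\frac{n-1}2$. The Fisher information of this family is
\[
I(b)=\sum_{i\geq0}\big((b+i)^{-2}-(b+i+\tfrac12)^{-2}\big)\leq b^{-2},
\]
so
\[
\Delta_{\bfx}\leq2\int\big(\sqrt{dJ_{\bfx}}-\sqrt{dP_X}\big)^2\leq\frac12\Big(\int_{(n-r-1)/2}^{(n-1)/2}\sqrt{I(b)}\,db\Big)^2\leq\frac{Cr^2}{n^2}.
\]
Now (\ref{eq:link}) gives the upper bound in (\ref{eq:subspace}). For the lower bound take $g=n(\bfx,\bfy)^2$ on the sphere. Every new query has $m_g=r/(n-r)$ and $v_g\leq15$.

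By Theorem \ref{thm:main}, no feature map achieves small error with $k=o(n^2/r^2)$, whereas $k\geq An^2/r^2$ gives $e_k^{(2)}\leq C(1/A+1/r)^{1/3}$. For large $r$ the optimal number of examples is thus of order $n^2/r^2$. When $r\ll\sqrt n$, this is far more than the $n-r$ examples that span the class.

\subsubsection{The second threshold is needed}
Choose a random sign $\sigma$. Then choose an $N\times N$ matrix $B$ of signs uniformly at random, subject to $B_{ji}=\sigma B_{ij}$ for $i\neq j$. The class is uniform on the $N$ pairs (index $i$, row $i$ of $B$). For $\bfx=(i,b)$ and $\bfy=(j,b')$ put $K(\bfx,\bfy)=b_jb'_i$ if $i\neq j$, and $K=0$ otherwise.

Given $\sigma$, each row is uniform, and each independent entry affects at most two rows. So a nonconstant Walsh function of these entries occurs in the expansion of functions of at most two rows. It follows that $\Var\sum_jf_j\leq2\sum_j\Var f_j$ when $f_j$ depends only on row $j$, and hence $\rho\leq2/N$. Also $|m_K|=1-1/N$ and $v_K\leq2$ for every new query, so $\lambda(p)\geq(1-1/N)^2/2$. Let $k\to\infty$ with $k=o(N^{1/3})$. Then $e_k^{(2)}\to0$ by Theorem \ref{thm:main}.

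Now take any one-sided rule with a constant threshold. Let $A_\sigma(\bfx)$ be its probability of accepting $\bfx$ for a sample from $Q_{\bfx,\sigma}=(1+\sigma K_{\bfx})P_X$. Let $A_0(\bfx)$ be the same probability for a sample from $P_X$. The variance inequality above also holds given $(\bfx,\sigma)$. It shows that $P_tf-Q_{\bfx,\sigma}f$ has conditional mean square $O(1/N)$ for $|f|\leq1$. The sign $\sigma$ is independent of $\bfx$. Arguing as in (\ref{eq:quantile}), we find that the error equals
\[
P_X\big[1-\tfrac12(A_++A_-)+A_0\big]+o(1).
\]
Draw independent samples from $Q_{\bfx,+}$ and $Q_{\bfx,-}$, and exchange their $i$th members on independent fair coin tosses. Each resulting sample is i.i.d.\ from $P_X$, and the sum of the two scores is unchanged. If both original samples accept $\bfx$, then so does at least one of the new ones. Hence $2A_0\geq A_+A_-$, and the expression in square brackets is at least
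\[
\tfrac12+\tfrac12(1-A_+)(1-A_-)\geq\tfrac12 .
\]
So $p_e\to1$ forces $p_n\leq\frac12+o(1)$. The factor $1/2$ in Theorem \ref{thm:main}(i) cannot be improved.

\section{Conclusion}\label{sec:conclusion}

We have replaced assumptions on a feature map by a criterion on the data. In the few-shot regime, the number of examples needed by the best feature map is the reciprocal of an eigenvalue of the three-point statistics of the classes. Below this number no choice of features gives a small error. Above it, the construction uses nearly orthogonal feature vectors, in keeping with the role of quasi-orthogonality proposed in \cite{tsg}, but it does not need the prototype to be close to the centre of its class.

Three limitations should be noted. For $k\gg1/\rho$ we have the necessary condition (\ref{eq:low1}) and Theorem \ref{thm:weak}, but no sharp criterion for small error. For a single constant threshold, the criterion guarantees half of the class and in general no more, and we do not characterise when one threshold learns all of it. Finally, our feature maps are built from full knowledge of the environment, and we give no bounds on their dimension or margin. How to learn such maps from triples of examples is a natural next question.

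\end{document}
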